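# Estimation of the Hurst exponent below the averaging window from thresholded averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of a Gaussian process over windows of fixed length do not determine its local Hurst exponent $H$, unless a model ties the short time scales to the long ones. We show that this changes when the averaged quantity vanishes below a threshold, as sunshine duration and rainfall do.

Let $X$ be a Gaussian process with stationary increments. Its spectral density is assumed to be non-degenerate and to agree at high frequencies with that of fractional Brownian motion, up to a relative error of power order. Let $m$ be a smooth trend. Let $g$ be nondecreasing, zero on $(-\infty,0]$, and proportional to $x^\alpha$ at $0+$, again up to a power error. We prove that the average $Y$ of $g(X+m)$ over one window satisfies $\mathbb P(0<Y\le y)\sim Ly^{H/(1+\alpha H)}$ as $y\downarrow0$, with a polynomial remainder.

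Suppose also that $X$ is stationary, its covariance is smooth and decays polynomially at large lags, $m$ is periodic, and $\alpha$ is known. Then the smallest positive averages, observed without error, give an asymptotically normal estimator of $H$ with a polynomial rate. The window stays fixed, and the covariance, the trend and the rest of $g$ are unknown. We do not determine the optimal exponent of the rate.

**2020 Mathematics Subject Classification.** Primary 60G15, 62M09; secondary 60G22, 62G32.

**Key words and phrases.** Fractional Brownian motion, averaged data, sojourn times, local Hurst exponent, Hill estimator, asymptotic normality.

## 1. Introduction

For fractional Brownian motion (fBm) $W^H$, a single number describes both the roughness of the paths and the memory of the increments. For a general process these are separate features. Roughness concerns arbitrarily short time scales, whereas many records contain only one average per day.

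Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu [17] ask how to recover Hurst exponents from such records. They study the averages $h^{-1}\int_t^{t+h}W^H_u\,du$, and sums of two of them, and construct consistent and asymptotically normal estimators for fixed $h$. Their statistics involve the scales $h,2h,4h,8h$, and exact self-similarity of each component carries the result to scales below $h$. Without an assumption of this kind, the same law of averages can arise from every local Hurst exponent (Proposition 2.2).

Many averaged records, however, involve a threshold. Sunshine duration is the time during which irradiance exceeds a given level. Degree days integrate the positive part of a temperature difference. Rainfall is often modelled as a transformed, truncated Gaussian process [2]. Such records have the form
$$Y_k=\frac1h\int_{kh}^{(k+1)h}g\bigl(X_t+m(t)\bigr)\,dt,\qquad g=0\ \text{ on }(-\infty,0],\qquad g(x)\sim g_0x^\alpha\ \text{ as }x\downarrow0.$$
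The case $\alpha=0$ includes sojourn times.

We show that these averages retain the roughness of $X$ in a directly observable form. Assume that $X$ is locally an fBm and $g$ is locally a power, in the sense of conditions (A) and (G) below. Theorem 4.3 states that
$$\mathbb P(0<Y_k\le y)=Ly^{\vartheta}\bigl(1+O(y^{\varepsilon\vartheta})\bigr),\qquad \vartheta=\frac H{1+\alpha H},$$
with $L>0$ and $\varepsilon>0$. The large scales affect $L$ only through the density of the window maximum at the threshold.

Under the additional stationarity and decay condition (B), and for known $\alpha$, Theorem 5.1 gives an asymptotically normal estimator of $H$. It is based on the $k_N+1$ smallest positive values among $N$ averages, and its rate is $\sqrt{k_N}$, where $k_N$ may be a small power of $N$. Thus roughness is estimable at a polynomial rate from a fixed window, in a class of processes where neither linear averages nor point samples identify it.

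The exponent $\vartheta$ is easy to guess. A small positive average occurs when the maximum clears the threshold by a small amount $v$. The excursion lasts about $v^{1/H}$ and contributes about $v^{\alpha+1/H}$, and $v$ is nearly uniformly distributed. The difficulty lies in the constant and the remainder, both of which the estimator needs. Near its maximum the path is constrained at every larger scale, and there is no Markov property to separate the scales. We prove that distant constraints are forgotten at a polynomial rate (Proposition 3.3).

We mention the closest earlier work. Roughness has been estimated from integrated or realized variance over shrinking windows in [7, 10, 12]. For a fixed window, [5] and [17] treat parametric families. Non-Gaussianity is known to restore identifiability in subsampled autoregressions [21]. We know of no earlier polynomial rate for the local Hurst exponent with a fixed window and a nonparametric covariance.

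On the probabilistic side, Berman's theory [4] describes sojourns above a level tending to infinity, whereas our level is fixed. At a fixed level there are exact formulas for Brownian motion [9], and expansions around $H=1/2$ for fBm started at the level [20]. The shape of the path at its maximum is known for Brownian motion [3] and for Lévy processes [15]. For fBm, Molchan [19] found the persistence exponent. We also recall an announcement by C. Mönch of a tangent law for fBm at its maximum. We have not been able to check it and do not use it, but we claim no priority for the bare existence of such a limit.

Two tools are borrowed. The first is the covariance representation of Helffer and Sjöstrand [13], combined with conjugation by a weight as in [8, 18]. The second is an anti-concentration argument of the type used in [6].

Section 2 introduces the model and treats linear averages. Section 3 studies the process conditioned to stay below an obstacle. Section 4 derives the law of small averages, and Section 5 constructs the estimator. Appendix A proves the auxiliary lemmas, and Appendix B states the classical results that we use.

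## 2. Thresholded averages of a locally fractional process

### 2.1. Model and assumptions

We take $h$ as the unit of time. Let $X=\{X_t,\ t\in\mathbb R\}$ be a centered continuous Gaussian process with stationary increments. We assume that either $X$ is stationary or $X_0=0$. Put
$$Z_t=X_t+m(t),\qquad Y_k=\int_k^{k+1}g(Z_t)\,dt.$$
The threshold is absorbed in the deterministic function $m$.

The letter $\nu$ always denotes a finitely supported measure, real unless stated otherwise. We write $\nu(\psi)=\sum_t\nu_t\psi(t)$ and $\hat\nu(\lambda)=\sum_t\nu_te^{i\lambda t}$. We assume that $X$ has a spectral density $f$. This means that $\operatorname{Var}\nu(X)=\int|\hat\nu|^2f$ for every $\nu$ of total mass zero, and for every $\nu$ if $X$ is stationary. The spectral density of $W^H$ is
$$f_H(\lambda)=c_H|\lambda|^{-1-2H},\qquad c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi).$$

**(A)** There are $\gamma>0$, $A\ge1$, $H\in[2\gamma,1-2\gamma]$ and $a\in[A^{-1},A]$ such that
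$$|f(\lambda)-a^2f_H(\lambda)|\le A|\lambda|^{-1-2H-2\gamma}\quad\text{for }|\lambda|\ge1,$$
$$f(\lambda)\ge A^{-1}\min\bigl(\lambda^2,|\lambda|^{-1-2H}\bigr)\quad\text{for }\lambda\ne0,\qquad\int_{-1}^1\lambda^2f(\lambda)\,d\lambda\le A.$$
Moreover, $m\in C^2(\mathbb R)$ and $|m'|,|m''|\le A$.

**(G)** The function $g$ is nondecreasing and vanishes on $(-\infty,0]$. For some $g_0>0$ and $\alpha\ge0$, we have $g(x)=g_0x^\alpha(1+O(x^\gamma))$ as $x\downarrow0$.

We call $H$ the *local Hurst exponent*. For estimation we need one further condition.

**(B)** The process $X$ is stationary and $m$ has period $1$. The covariance $R(t)=\mathbb EX_0X_t$ is of class $C^4$ for large $t$, and $R^{(j)}(t)=O(t^{-\gamma})$ as $t\to\infty$ for $0\le j\le4$.

**Example 2.1.** Let $H_1<H_2$ and $a>0$. The mixed fBm $aW^{H_1}+bW^{H_2}$ with independent components satisfies (A) with $H=H_1$. The stationary Ornstein–Uhlenbeck process driven by it has spectral density
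$$f(\lambda)=\frac{\lambda^2}{\theta^2+\lambda^2}\bigl(a^2f_{H_1}(\lambda)+b^2f_{H_2}(\lambda)\bigr),\qquad\theta>0.\tag{2.1}$$
It satisfies (A) and (B). To check (B), split $f$ with a smooth cutoff. The part near zero contributes $O(t^{2H_2-2})$ to each derivative of $R$. The other part is smooth with $j$-th derivative $O(|\lambda|^{-1-j})$, so its contribution decays faster than any power.

Throughout, $\chi$ is an even smooth function with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

### 2.2. Linear averages and point samples

The following instance of classical aliasing shows that neither averaging nor thresholding would suffice alone.

**Proposition 2.2.** *Let $X$ have spectral density (2.1). For every $H'\in(0,1)$ there is a stationary Gaussian process that satisfies (A) and (B) with local Hurst exponent $H'$, and whose window averages have the same law as $\{\int_k^{k+1}X_t\,dt,\ k\in\mathbb Z\}$. The same statement holds with the samples $\{X_k,\ k\in\mathbb Z\}$ in place of the averages.*

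*Proof.* Take $q=2$ for averages and $q=0$ for samples. The law in question depends only on the $2\pi$-periodization of $\lambda^{-q}f(\lambda)$. Put
$$e(\lambda)=\lambda^{-q}\bigl(1-\chi(\lambda/n)\bigr)\bigl(f_{H'}(\lambda)-f(\lambda)\bigr).$$
Its periodization $\bar e$ is smooth and tends to zero uniformly as $n\to\infty$. Choose an even smooth $\zeta$ with compact support in $\mathbb R\setminus\{0\}$ and with periodization $1$. Then $\tilde f=f+\lambda^q(e-\zeta\bar e)$ yields the same periodization as $f$.

For large $n$, the function $\tilde f$ is positive off zero, equals $f$ near zero, and equals $f_{H'}$ near infinity. Conditions (A) and (B) follow as in Example 2.1. $\square$

### 2.3. Basic estimates

From now on we assume (A). By rescaling $Z$ and $Y_k$, we take $a=g_0=1$ everywhere except in the statements of Theorems 4.3 and 5.1. We also enlarge $A$ so that $W^H$ satisfies (A).

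The positive constants $C,c$ depend only on $\gamma$, $A$ and the chosen cutoff functions. So does the exponent $\varepsilon>0$, which may decrease from line to line. Constants implied by $O(\cdot)$ may depend on the whole model.

Condition (A) gives $\mathbb E(X_t-X_s)^2\le C|t-s|^{2H}$ for $|t-s|\le4$. Let $\omega$ be the modulus of continuity of $Z$ on $[0,1]$. By (B1) in Appendix B,
$$\mathbb E\sup_{|t|\le s}|X_t-X_0|\le Cs^H,\qquad s\le2,\tag{2.2}$$
$$\mathbb P\Bigl(\omega(s)>s^H\bigl(C\sqrt{\log(1/s)}+v\bigr)\Bigr)\le e^{-cv^2},\qquad s\le\tfrac12,\ v\ge0.\tag{2.3}$$

Let $\mathbb I=[-1,1]\setminus\{0\}$. For measures on $\mathbb I$, put $\nu^\circ(\lambda)=\sum_t\nu_t(e^{i\lambda t}-1)$ and
$$K(\nu,\nu')=\sum_{s,t}\nu_s\nu'_t\,\mathbb E(X_s-X_0)(X_t-X_0)=\int\nu^\circ(\lambda)\,\nu'^\circ(-\lambda)f(\lambda)\,d\lambda.$$
We write $K_H$ for this form when $X=W^H$. The dual norm of a function $\psi$ on $\mathbb I$ is
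$$|\psi|_*=\sup\{|\nu(\psi)|:K(\nu,\nu)\le1\}.$$
The next lemma is proved in Appendix A.

**Lemma 2.3.** *(i) For every complex $\nu$ on $[-1,1]$ and every $\psi\in C^2[-1,1]$,*
$$|\nu(\psi)|^2\le C\|\psi\|_{C^2}^2\int|\hat\nu|^2f,\qquad\sup_{0<|\lambda|\le1}\frac{|\nu^\circ(\lambda)|^2}{\lambda^2}\le C\int|\nu^\circ|^2f.$$
*Both bounds also hold with $f_{H+\gamma}$ in place of $f$. Moreover, $K_H(\nu,\nu)\le CK(\nu,\nu)$ for real $\nu$ on $\mathbb I$.*

*(ii) Suppose that $|\psi^{(j)}(t)|\le b_n|t|^{H-j}$ for $2^{-n-1}\le|t|\le2^{-n+1}$, $j=0,1,2$ and $n\ge0$. Then $|\psi|_*\le C\sum_nb_n$.*

*(iii) Let $\zeta$ be smooth and compactly supported, with $\int\zeta=0$. There is $c>0$ such that, for all $r\in(0,1]$, $s\in\mathbb R$ and $I\subset\mathbb Z$, we have in law*
$$X_t=X'_t+cr^H\sum_{i\in I}\xi_i\,\zeta(t/r-s-i).$$
*Here the $\xi_i$ are independent standard normal variables, and $X'$ is a continuous Gaussian process independent of them with $\operatorname{Var}\nu(X')\ge\frac12\operatorname{Var}\nu(X)$. If $X$ is not stationary, these assertions concern the increments.*

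## 3. The process below an obstacle and its main properties

### 3.1. A weighted covariance inequality

Let $D^z$ denote multiplication by $|t|^z$. Define $f^*=f+f_H$ on $[-1,1]$ and $f^*=f_{H+\gamma}$ elsewhere. The following lemma, proved in Appendix A, says that conjugation by a small power of $|t|$ changes the covariance only slightly.

**Lemma 3.1.** *For $\nu$ on $\mathbb I$ and complex $|z|\le\gamma/2$,*
$$K(\nu,\nu)\le CK_H(\nu,\nu),\qquad\int|(D^z\nu)^\circ|^2f^*\le CK_H(\nu,\nu).\tag{3.1}$$
*There is $\kappa\in(0,\gamma/2]$, depending only on $\gamma$ and $A$, such that for $z=\pm\kappa$ and all $\nu,\nu'$ on $\mathbb I$,*
$$|K(D^z\nu,D^{-z}\nu')-K(\nu,\nu')|\le\tfrac13K(\nu,\nu)^{1/2}K(\nu',\nu')^{1/2}.\tag{3.2}$$

Fix a finite set $T\subset\mathbb I$. We now also write $K$ for the covariance matrix of $x=(X_t-X_0)_{t\in T}$, which is nonsingular because $f>0$. An *obstacle* is a vector $o\in(-\infty,\infty]^T$. We denote by $\mu^o$ the law of $x$ conditioned on $x_t\le o_t$ for all $t\in T$. For a Lipschitz function $F$ on $\mathbb R^T$, put
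$$[F]_z=\operatorname{ess\,sup}|K^{1/2}D^z\nabla F|.$$
The triangle inequality and $K_{tt}\le C|t|^{2H}$ give
$$[F]_z\le C\operatorname{ess\,sup}\sum_t|t|^{H+z}|\partial_tF|.\tag{3.3}$$
All bounds in this section are uniform in $T$.

**Lemma 3.2.** *Let $z=\pm\kappa$. For every obstacle $o$, all Lipschitz functions $F,G$ and every function $\psi$ on $\mathbb I$,*
$$|\operatorname{Cov}_{\mu^o}(F,G)|\le2[F]_z[G]_{-z},\tag{3.4}$$
$$[\psi^\top K^{-1}x]_{-z}\le\tfrac32|D^{-z}\psi|_*,\tag{3.5}$$
$$|\mu^{o+\psi}(F)-\mu^o(F)|\le\operatorname{ess\,sup}|\psi\cdot\nabla F|+3[F]_z|D^{-z}\psi|_*.\tag{3.6}$$

*Proof.* Put $B=K^{-1/2}D^{-z}KD^zK^{-1/2}$. By (3.2), $\|B-I\|\le\frac13$, and therefore $\|B^{-1}-I\|\le\frac12$. The identity
$$K^{1/2}D^{-z}K^{-1}\psi=B^{-1}K^{-1/2}D^{-z}\psi$$
gives (3.5).

To prove (3.4), choose a smooth convex function $V$ with bounded second derivative, which vanishes on $(-\infty,0]$ and is positive elsewhere. Let $\mu$ have density proportional to $e^{-\Phi}$, where
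$$\Phi(x)=\tfrac12x^\top K^{-1}x+n\sum_{t:\,o_t<\infty}V(x_t-o_t).$$
Let $v$ be the vector field associated with $G$ in (B3), and use the test field $v'=D^{-2z}v$. The matrix $D$ is diagonal, so the terms containing $\nabla v_t$ or $V''$ are nonnegative. With $u=K^{-1/2}D^{-z}v$, we obtain
$$\tfrac12\mu(|u|^2)\le\mu(u^\top B^{-1}u)=\mu(v'^\top K^{-1}v)\le\mu(\nabla G\cdot v')\le[G]_{-z}\,\mu(|u|^2)^{1/2}.$$
Since $\operatorname{Cov}_\mu(F,G)=\mu\bigl((K^{1/2}D^z\nabla F)\cdot u\bigr)$, inequality (3.4) holds for $\mu$. It passes to $\mu^o$ as $n\to\infty$ by dominated convergence.

Finally, the change of variables $x\mapsto x+s\psi$ gives
$$\frac d{ds}\mu^{o+s\psi}(F)=\mu^{o+s\psi}(\psi\cdot\nabla F)-\operatorname{Cov}_{\mu^{o+s\psi}}(F,\psi^\top K^{-1}x).$$
We apply (3.4) and (3.5) and integrate over $s\in[0,1]$ to get (3.6). $\square$

### 3.2. Distant constraints are forgotten

**Proposition 3.3.** *Let $0<2r\le\rho\le1$. Suppose that $0\le F\le r^H$ and $|F(x)-F(x')|\le\max_{|t|\le r}|x_t-x'_t|$. If $o$ and $o'$ are nonnegative obstacles that vanish for $|t|\le\rho$, then*
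$$|\mu^o(F)-\mu^{o'}(F)|\le Cr^H(r/\rho)^{\kappa/2}.$$

*Proof.* We raise the distant part of the obstacle until it is almost never touched. Put $w_\pm(t)=|t|^H(|t|/\rho)^{\pm\kappa/2}$. For $\Theta\ge1$, let
$$\psi(t)=\Theta\,w_+(t)\bigl(1-\chi(t/\rho)\bigr).$$
Lemma 2.3(ii) gives $|D^{-\kappa}\psi|_*\le C\Theta\rho^{-\kappa}$, and (3.3) gives $[F]_\kappa\le Cr^{H+\kappa}$. Also $\psi\cdot\nabla F=0$. By (3.6),
$$|\mu^{o+\psi}(F)-\mu^o(F)|\le C\Theta r^H(r/\rho)^\kappa.\tag{3.7}$$

Let $o^*$ equal $\psi$ for $|t|\le\rho$ and $+\infty$ elsewhere. Put $G(x)=\max_{|t|>\rho}|x_t|/w_+(t)$, with $G=0$ if there are no such $t$. We claim that
$$\mu^{o^*}(G)\le C.\tag{3.8}$$

Summing (2.2) over dyadic scales shows that both $G$ and $\max_{|t|\le\rho}|x_t|/w_-(t)$ have unconditioned expectation at most some $C_1=C_1(\gamma,A)$. Put $\psi_1(t)=2C_1w_-(t)\chi(t/(2\rho))$. Since $o^*\ge0$, the event $\{x\le o^*+\psi_1\}$ has probability at least $\frac12$. Hence $\mu^{o^*+\psi_1}(G)\le2C_1$. Furthermore,
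$$|\psi_1\cdot\nabla G|\le2C_1,\qquad[G]_{-\kappa}\le C\rho^{-\kappa},\qquad|D^\kappa\psi_1|_*\le C\rho^\kappa.$$
Now (3.6), applied with $z=-\kappa$, proves (3.8).

The measure $\mu^{o+\psi}$ is $\mu^{o^*}$ conditioned on an event that contains $\{G\le\Theta\}$. By (3.8) and Markov's inequality,
$$|\mu^{o+\psi}(F)-\mu^{o^*}(F)|\le Cr^H/\Theta.$$
This bound and (3.7) also hold for $o'$, with the same $o^*$. Taking $\Theta=(\rho/r)^{\kappa/2}$ completes the proof. $\square$

## 4. Small values of the thresholded average

### 4.1. Location of the maximum

**Lemma 4.1.** *Let $\sigma,r\in(0,1]$, $\eta>0$ and $M=\max_{[0,\sigma]}Z$. Then*
$$\mathbb P\bigl(\exists\,s,t\in[0,\sigma]:\ |s-t|\ge r,\ Z_s\ge M-\eta,\ Z_t\ge M-\eta\bigr)\le C\eta r^{-H}\sqrt{\log(2/r)}.\tag{4.1}$$
*In particular, the maximizer $\tau$ is almost surely unique. For $0<\rho\le\sigma/2$,*
$$\mathbb P\bigl(\tau\notin(\rho,\sigma-\rho)\bigr)\le C(\rho/\sigma)^c.\tag{4.2}$$

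The proof is in Appendix A.

### 4.2. Depth of the highest peak

Shift time so that the window under study is $[0,1]$. In the nonstationary case we then have $X_{-k}=0$ for some $k\ge1$. Fix a smooth function $\zeta_0$ with integral zero, supported in $(-\frac12,\frac32)$ and equal to $1$ on $[0,1]$. Lemma 2.3(iii) gives
$$X_t=X'_t+c\xi,\qquad0\le t\le1,\tag{4.3}$$
where $\xi$ is standard normal and independent of $X'$. Let $\varphi$ be the density of $c\xi$, and put $M'=\max_{[0,1]}(X'+m)$. Then $M=\max_{[0,1]}Z$ has the continuous positive density $p_M(v)=\mathbb E\varphi(v-M')$.

We use the convention $x_+^0=\mathbf 1_{\{x>0\}}$. For $2\ell\le\sigma\le1$, define the depth
$$\Delta_\ell^\sigma(Z)=\sup\Bigl\{v\ge0:\ \int_0^\sigma\bigl(Z_t-\max_{[0,\sigma]}Z+v\bigr)_+^\alpha\,dt\le\ell^{1+\alpha H}\Bigr\}.$$
It depends only on the increments of $Z$. The level $\max_{[0,\sigma]}Z-\Delta_\ell^\sigma(Z)$ is monotone in $Z$ and commutes with the addition of constants. Hence $\Delta^\sigma_\ell$ is $2$-Lipschitz in the uniform norm. Integrating over an interval of length $2\ell$ that contains the maximizer, we see that
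$$\Delta_\ell^\sigma(Z)\le\omega(2\ell)+\ell^H.\tag{4.4}$$

**Proposition 4.2.** *The limit $d_{H,\alpha}=\lim_{\ell\downarrow0}\ell^{-H}\mathbb E\Delta_\ell^1(W^H)$ exists in $(0,\infty)$. Under (A),*
$$\mathbb E\bigl[\Delta_\ell^1(Z)\varphi(M')\bigr]=\ell^H\bigl(d_{H,\alpha}\,p_M(0)+O(\ell^\varepsilon)\bigr),\qquad\ell\downarrow0.$$

*Proof.* For small $\ell$, put
$$q=\ell^{-\gamma/2},\qquad r=\ell q^{\kappa/16},\qquad\rho=\ell q^{1/2},\qquad\sigma_0=\ell q,\qquad\eta=\ell^H\log(1/\ell).$$
Let $\sigma\in[\sigma_0,1]$. We consider the weight $\Psi=1$ and, when $\sigma=1$, also the weight $\Psi=\varphi(M')$. The first two steps show that, uniformly in $\sigma$,
$$\mathbb E\bigl[\Delta_\ell^\sigma(Z)\Psi\bigr]=J\,\mathbb E\Psi+O(\ell^{H+\varepsilon}),\tag{4.5}$$
where the number $J$ does not depend on $\sigma$, $m$ or $\Psi$.

*Step 1: Localization.* For a continuous path $x$, let $F(x)$ be the point of $[0,\eta]$ nearest to
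$$\sup\Bigl\{v\in\mathbb R:\ \int_{-r}^r(x_t+v)_+^\alpha\,dt\le\ell^{1+\alpha H}\Bigr\}.$$
Then $F$ is $1$-Lipschitz in the uniform norm on $[-r,r]$. Let $\tau$ be the maximizer of $Z$ on $[0,\sigma]$, and put $F_\infty=F(Z_{\tau+\cdot}-Z_\tau)$.

Outside the events in (4.1) and (4.2), we have $F_\infty=\Delta_\ell^\sigma(Z)\wedge\eta$. These events have total probability at most
$$Cq^{-H\kappa/16}\log^{3/2}(1/\ell)+Cq^{-c/2}.$$
By (2.3) and (4.4), $\mathbb E(\Delta_\ell^\sigma(Z)-\eta)_+$ decays faster than any power of $\ell$. Therefore
$$\mathbb E|\Delta_\ell^\sigma(Z)-F_\infty|=O(\ell^{H+\varepsilon}).\tag{4.6}$$

*Step 2: Conditioning on the maximizer.* Let $n\ge1/r$, and let $\tau_n$ be the maximizer of $Z$ on the grid $\mathbb G_n=n^{-1}\mathbb Z\cap[0,\sigma]$. We evaluate $F$ on paths indexed by $n^{-1}\mathbb Z$ through linear interpolation. It then depends only on the coordinates with $|t|\le2r$.

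Let $F_n$ be its value at $Z_{\tau_n+\cdot}-Z_{\tau_n}$. Let $\Psi_n$ be $1$ or $\varphi(X'_{\tau_n}+m(\tau_n))$, according to the choice of $\Psi$. Since $\tau$ is unique, $\tau_n\to\tau$, $F_n\to F_\infty$ and $\Psi_n\to\Psi$ almost surely.

Fix a grid point $s\in[\rho,\sigma-\rho]$. Put $T=(\mathbb G_n-s)\setminus\{0\}$ and $\psi(t)=m(s+t)-m(s)$. Given $\tau_n=s$, the vector $x=(X_{s+t}-X_s)_{t\in T}$ has law $\mu^{-\psi}$, and $F_n=F(x+\psi)$.

Since $H+\kappa\le1-\gamma$, Lemma 2.3(ii) gives $|D^{-\kappa}\psi|_*\le C$. Hence (3.6) yields
$$\mathbb E[F_n\mid\tau_n=s]=\mu^0(F)+O(r^{H+\kappa}).$$
Define
$$J_n=\mathbb E\bigl[F(X-X_0)\bigm|X_t\le X_0\text{ for all }t\in n^{-1}\mathbb Z\cap[-\rho,\rho]\bigr].$$
This is $\mu^{o'}(F)$ for the obstacle $o'$ that equals $0$ for $|t|\le\rho$ and $+\infty$ elsewhere. It does not depend on $s$, $\sigma$ or $m$. For small $\ell$ we have $4r\le\rho$ and $\eta\le r^H$, so Proposition 3.3 applies with $2r$ in place of $r$. We obtain
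$$\bigl|\mathbb E[F_n\mid\tau_n=s]-J_n\bigr|\le Cr^H(r/\rho)^{\kappa/2}\le C\ell^Hq^{-\kappa/8}.\tag{4.7}$$

Next we deal with the nonconstant weight. By Gaussian regression, $\mathbb E[\varphi(X'_s+m(s))\mid x]$ is a function of $\psi_0^\top K^{-1}x$ with Lipschitz constant at most $\sup|\varphi'|$, where
$$\psi_0(t)=\operatorname{Cov}(X'_s,x_t)=\operatorname{Cov}(X_s,x_t)=\int(e^{i\lambda t}-1)e_s(\lambda)f(\lambda)\,d\lambda.$$
Here $e_s=1$ if $X$ is stationary, and $e_s(\lambda)=1-e^{i\lambda(s+k)}$ otherwise. Since $\gamma<H$,
$$\int|e_s|^2f^2/f^*\le\operatorname{Var}X_s+C\int_1^\infty\lambda^{-1-2H+2\gamma}\,d\lambda=O(1).$$
The Cauchy–Schwarz inequality, (3.1) and Lemma 2.3(i) now give $|D^{-\kappa}\psi_0|_*=O(1)$. By (3.4) and (3.5),
$$\operatorname{Cov}(F_n,\Psi_n\mid\tau_n=s)=O(r^{H+\kappa})=O(\ell^Hq^{-\kappa/8}).$$
We combine this with (4.7) and sum over $s$. Uniformly in $n$,
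$$\mathbb E[F_n\Psi_n]=J_n\mathbb E\Psi_n+O(\ell^Hq^{-\kappa/8})+O\bigl(\eta\,\mathbb P(\tau_n\notin[\rho,\sigma-\rho])\bigr).$$
Put $J=\limsup_nJ_n$, and let $n\to\infty$ along a subsequence on which $J_n\to J$. Together with (4.2) and (4.6), this proves (4.5).

*Step 3: The constant for fBm.* Put $d(\ell)=\ell^{-H}\mathbb E\Delta_\ell^1(W^H)$. Self-similarity gives $\mathbb E\Delta_\ell^\sigma(W^H)=\ell^Hd(\ell/\sigma)$. Applying (4.5) to $W^H$ with $m=0$ and $\Psi=1$, we get
$$d(\ell/\sigma)=d(\ell)+O(\ell^\varepsilon)\qquad\text{uniformly in }\sigma\in[\sigma_0,1].\tag{4.8}$$
We use this for $\sigma\in[\frac12,1]$ and sum a geometric series. The limit $d_{H,\alpha}$ therefore exists, and $d(\ell)=d_{H,\alpha}+O(\ell^\varepsilon)$.

To prove positivity, let $v=c\ell^H/\sqrt{\log(2/\ell)}$ with $c$ small. By (4.1), with probability at least $\frac12$ the set of points of $[0,1]$ where $W^H$ is within $v$ of its maximum has diameter at most $\ell$. On this event $\Delta_\ell^1(W^H)\ge v$. Hence $d(\ell)\ge c/\sqrt{\log(2/\ell)}$. This is incompatible with $d(\ell)=O(\ell^\varepsilon)$, so $d_{H,\alpha}>0$.

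*Step 4: Universality.* Couple the increments of $X$ and $W^H$ through a common component with spectral density $\min(f,f_H)$. Their difference then has spectral density $|f-f_H|$, and its increment over a time $t\le1$ has variance at most $Ct^{2H+2\gamma}$. By (B1) and the Lipschitz property of the depth,
$$\bigl|\mathbb E\Delta_\ell^{\sigma_0}(X)-\mathbb E\Delta_\ell^{\sigma_0}(W^H)\bigr|\le C\sigma_0^{H+\gamma}\le C\ell^{H+\gamma/2}.$$
Apply (4.5) with $\sigma=\sigma_0$, $m=0$ and $\Psi=1$. In view of (4.8), it gives $J=\ell^H(d_{H,\alpha}+O(\ell^\varepsilon))$. Applying (4.5) once more, with $\sigma=1$ and $\Psi=\varphi(M')$, finishes the proof. $\square$

### 4.3. The power law

**Theorem 4.3.** *Assume (A) and (G), and put $\vartheta=H/(1+\alpha H)$. Fix $k\ge1$, or any integer $k$ if $X$ is stationary. Let $p_M$ be the continuous density of $\max_{[k,k+1]}Z$. Then, as $y\downarrow0$,*
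$$\mathbb P(0<Y_k\le y)=Ly^\vartheta\bigl(1+O(y^{\varepsilon\vartheta})\bigr),\qquad L=d_{H,\alpha}\,a^{1/(1+\alpha H)}g_0^{-\vartheta}p_M(0)>0.$$
*The constant $d_{H,\alpha}$ depends only on $H$ and $\alpha$. The exponent $\varepsilon>0$ depends only on $\gamma$ and $A$.*

*Proof.* Suppose first that $a=g_0=1$, and shift the window to $[0,1]$. Write $y=\ell^{1+\alpha H}$, so that $y^\vartheta=\ell^H$. Put
$$\Delta^g=\sup\Bigl\{v\ge0:\ \int_0^1g(Z_t-M+v)\,dt\le y\Bigr\}.$$
This is a function of $X'$ in (4.3). For small $\ell$ it satisfies the bound (4.4), because $2\ell g(\ell^H)>y$. By (2.3), $\mathbb E(\Delta^g)^2=O(\ell^{2H}\log(1/\ell))$.

The event $\{0<Y_k\le y\}$ contains $\{0<M<\Delta^g\}$ and is contained in $\{0<M\le\Delta^g\}$. Since $M=M'+c\xi$, we obtain
$$p(y):=\mathbb P(0<Y_k\le y\mid X')=\int_0^{\Delta^g}\varphi(v-M')\,dv=\Delta^g\varphi(M')+O\bigl((\Delta^g)^2\bigr).\tag{4.9}$$
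For later use, note that $p(y)\le\varphi(0)\Delta^g$, and hence
$$\mathbb Ep(y)^2=O\bigl(y^{2\vartheta}\log(1/y)\bigr).\tag{4.10}$$

Let $\eta=\ell^H\log(1/\ell)$. By (G), there are numbers $\ell_\pm=\ell(1+O(\eta^\gamma))$ such that
$$\Delta^1_{\ell_-}(Z)\wedge\eta\le\Delta^g\wedge\eta\le\Delta^1_{\ell_+}(Z).$$
By (2.3), removing the truncations changes the expectations by less than any power of $\ell$. Proposition 4.2 and (4.9) therefore give
$$\mathbb Ep(y)=\ell^H\bigl(d_{H,\alpha}p_M(0)+O(\ell^\varepsilon)\bigr).$$
Since $\ell\le y^\vartheta$, this is the claim. For general $a$ and $g_0$, apply it to $Z/a$ and $Y_k/(g_0a^\alpha)$. $\square$

**Remark 4.4.** For Brownian motion and $\alpha=0$, Dassios' identity [9] gives
$$\mathbb E\Delta_\ell^1(W^{1/2})=\sqrt{2/\pi}\,\bigl(1-\sqrt{1-\ell}+\sqrt\ell\bigr).$$
Thus $d_{1/2,0}=\sqrt{2/\pi}$. We have no closed form for $H\ne1/2$.

## 5. Construction of the estimator and asymptotic normality

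We use every second window, which makes the observations conditionally independent in the proof. Let $Y_{(1)}\le Y_{(2)}\le\cdots$ be the positive values among $Y_0,Y_2,\dots,Y_{2N-2}$. For an integer $k_N\ge1$, define
$$U_N=\frac1{k_N}\sum_{i=1}^{k_N}\log\frac{Y_{(k_N+1)}}{Y_{(i)}},\qquad\widehat H_N=\frac1{U_N-\alpha}.$$
Set $\widehat H_N=0$ if these expressions are undefined. The statistic $U_N$ is Hill's estimator [14] applied to the reciprocals of the positive averages. For its theory under independent sampling, see [11].

**Theorem 5.1.** *Assume (A), (B) and (G). There is $\delta>0$, depending only on $\gamma$ and $A$, such that for every sequence $k_N\to\infty$ with $k_N\le N^\delta$,*
$$\sqrt{k_N}\,\bigl(\widehat H_N-H\bigr)\xrightarrow{d}\mathcal N\bigl(0,\ H^2(1+\alpha H)^2\bigr).$$
*In particular, the choice $k_N=\lfloor N^\delta\rfloor$ gives $\widehat H_N-H=O_{\mathbb P}(N^{-\delta/2})$.*

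*Proof.* Take $\delta=\min(\varepsilon/2,\gamma/4)$, with $\varepsilon$ from Theorem 4.3, and write $k=k_N$. Note that $\delta\le1/16$.

*Step 1: Conditional independence.* By Lemma 2.3(iii), we may write
$$X_t=X'_t+c\sum_j\xi_j\zeta_0(t-2j).$$
On the window $[2j,2j+1]$ this is the decomposition (4.3). Given $X'$, the variables $Y_{2j}$ are independent. Put
$$p_j(y)=\mathbb P(0<Y_{2j}\le y\mid X'),\qquad\Lambda(y)=\sum_{j<N}p_j(y).$$
The variables $p_j(y)$ are identically distributed, and each depends only on $X'$ in its own window.

Let $\nu$ and $\nu'$ be supported in the windows with indices $2i\ne2j$. Then $\operatorname{Cov}(\nu(X'),\nu'(X'))=\sum_{s,t}\nu_s\nu'_tR(t-s)$. Apply Lemma 2.3(i) in each variable, and use (B) and the lower bound on $\operatorname{Var}\nu(X')$. The correlation of $\nu(X')$ and $\nu'(X')$ is then $O(|i-j|^{-\gamma})$, uniformly in $\nu$ and $\nu'$. By (B4), the same holds for $p_i(y)$ and $p_j(y)$. Together with (4.10), this gives
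$$\operatorname{Var}\Lambda(y)=O\bigl(N^{2-\gamma}y^{2\vartheta}\log(1/y)\bigr).$$

*Step 2: The conditional intensity.* Define $y(v)$ by $NLy(v)^\vartheta=v$. Uniformly in $v\in[1/k,4k]$, Theorem 4.3 and Step 1 give
$$\mathbb E\Lambda(y(v))=v\bigl(1+O(N^{-\delta})\bigr),\qquad\operatorname{Var}\Lambda(y(v))=O(v^2N^{-\gamma}\log N).$$
Cover this interval by a geometric grid with ratio at most $1+N^{-\delta}$ and with $O(N^\delta\log N)$ points. By Chebyshev's inequality, the probability that $\Lambda(y(v))$ deviates from its mean by more than $vN^{-\delta}$ at some grid point is $O(N^{3\delta-\gamma}\log^2N)=o(1)$. Since $\Lambda$ is monotone, with probability tending to one we have
$$\Lambda(y(v))=v\bigl(1+O(N^{-\delta})\bigr)\qquad\text{for all }v\in[1/k,4k].\tag{5.1}$$

*Step 3: Poisson approximation.* Given $X'$, use (B5) to couple the observations in $(0,y(4k)]$ with a Poisson process that has mean function $\Lambda$. By (4.10), the coupling fails with probability $O(k^2N^{-1}\log N)=o(1)$.

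The Poisson points can be written as $\inf\{y:\Lambda(y)\ge S_i\}$, where $S_1<S_2<\cdots$ are the arrival times of a standard Poisson process. With probability tending to one, $S_1\ge2/k$ and $S_{k+1}\le2k$. Then (5.1) yields
$$NLY_{(i)}^\vartheta=S_i\bigl(1+O(N^{-\delta})\bigr),\qquad1\le i\le k+1.$$
Consequently,
$$\vartheta U_N=\frac1k\sum_{i=1}^k\log\frac{S_{k+1}}{S_i}+O_{\mathbb P}(N^{-\delta}).$$

The ratios $S_i/S_{k+1}$ are uniform order statistics. The last sum is therefore distributed as a sum of $k$ independent standard exponential variables. Since $\sqrt k\,N^{-\delta}\to0$ and $1/\vartheta=\alpha+1/H$, we obtain
$$\sqrt k\,\bigl(U_N-\alpha-1/H\bigr)\xrightarrow{d}\mathcal N\bigl(0,(\alpha+1/H)^2\bigr).$$
The delta method completes the proof. $\square$

**Remark 5.2.** The limiting variance contains no nuisance parameter, so the theorem gives asymptotic confidence intervals for $H$. Any sequence $k_N\to\infty$ with $\log k_N=o(\log N)$ is admissible without knowledge of $\gamma$ and $A$.

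**Remark 5.3.** The result has four limitations.

1. The exponent $\delta$ is small and not explicit, and the minimax rate remains open.
2. The order $\alpha$ must be known. Otherwise $U_N$ estimates only $\alpha+1/H$.
3. The smallest averages must be recorded exactly. Rounding and measurement noise are not covered.
4. In a mixed model, the method estimates only the smallest Hurst exponent.

## Appendix A. Proofs of auxiliary results

*Proof of Lemma 2.3.* (i) Extend $\psi$ to a $C^2$ function supported in $[-3,3]$, with integral zero and comparable norm. Then $|\hat\psi(\lambda)|\le C\|\psi\|_{C^2}|\lambda|$ and $\int\lambda^4|\hat\psi|^2\le C\|\psi\|_{C^2}^2$. Since $1/f\le C\max(\lambda^{-2},\lambda^4)$, it follows that $\int|\hat\psi|^2/f\le C\|\psi\|_{C^2}^2$. The same is true for $f_{H+\gamma}$.

Fourier inversion and the Cauchy–Schwarz inequality give the first bound. For the second, apply the first to $\psi(t)=e^{i\lambda t}-1$ and the measure $\nu-\nu(1)\delta_0$. The inequality $K_H\le CK$ follows by using the second bound for $|\lambda|\le1$, and $f_H\le Cf$ elsewhere.

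(ii) A smooth dyadic partition of unity gives $\psi=\sum_{n\ge0}\psi_n$ on $\mathbb I$, where $\psi_n$ is supported in $2^{-n-1}\le|t|\le2^{-n+1}$. By scaling, $\int|\hat\psi_n|^2|\lambda|^{1+2H}\le Cb_n^2$. Since $\psi_n(0)=0$, we get $|\nu(\psi_n)|\le Cb_nK_H(\nu,\nu)^{1/2}$. Now sum over $n$ and use (i).

(iii) The process $r^{-H}X_{rt}$ has spectral density $r^{-1-2H}f(\lambda/r)$, which obeys the same lower bound as $f$. We may therefore take $r=1$ and $s=0$. Since $\hat\zeta$ decays rapidly and vanishes at zero, the $2\pi$-periodization of $|\hat\zeta|^2/f$ is bounded. For every finitely supported sequence $(b_i)$, the Cauchy–Schwarz inequality gives
$$\Bigl|\sum_ib_i\,\nu\bigl(\zeta(\cdot-i)\bigr)\Bigr|^2\le C\sum_ib_i^2\int|\hat\nu|^2f.$$
Thus $c^2\sum_i\nu(\zeta(\cdot-i))^2\le\frac12\operatorname{Var}\nu(X)$ for small $c$. Subtracting the corresponding sum over $i\in I$ from the covariance of $X$ defines the covariance of $X'$. The increments of $X'$ have smaller variances than those of $X$, so $X'$ has a continuous version. $\square$

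*Proof of Lemma 3.1.* For $j=0,1$, put $\mathcal M_j\nu(w)=\sum_t\nu_t(\operatorname{sgn}t)^j|t|^w$. For $0<\operatorname{Re}w<1$, let
$$Q_0(w)=\int_0^\infty\frac{\cos\lambda-1}{\lambda^{w+1}}\,d\lambda=\Gamma(-w)\cos\frac{\pi w}2,\qquad Q_1(w)=\int_0^\infty\frac{\sin\lambda}{\lambda^{w+1}}\,d\lambda=-\Gamma(-w)\sin\frac{\pi w}2.$$
These functions have no zeros in the strip. By Stirling's formula,
$$|Q_j(w)|\asymp(1+|\operatorname{Im}w|)^{-\operatorname{Re}w-1/2},\tag{A.1}$$
uniformly when $\operatorname{Re}w$ stays in a compact subset of $(0,1)$.

Split $\nu^\circ$ into its cosine and sine parts and apply Parseval's identity for the Mellin transform. This gives the case $z=0$ of
$$K_H(D^z\nu,D^{-z}\nu')=\frac{c_H}\pi\sum_{j=0}^1\int_{\mathbb R}Q_j(H-z+iy)\,Q_j(H+z-iy)\,\mathcal M_j\nu(H+iy)\,\mathcal M_j\nu'(H-iy)\,dy,\tag{A.2}$$
also for complex measures. For $|z|\le\gamma/2$, apply that case to $D^z\nu$ and $D^{-z}\nu'$ and shift the contour. The shift is justified by (A.1), since the functions $\mathcal M_j\nu$ are bounded on vertical strips.

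Put
$$\|\nu\|^2=\sum_j\int|\mathcal M_j\nu(H+iy)|^2(1+|y|)^{-1-2H}\,dy.$$
By (A.1), the product of the two factors $Q_j$ in (A.2) has modulus of order $(1+|y|)^{-1-2H}$, whatever the value of $z$. Hence
$$K_H(\nu,\nu)\asymp\|\nu\|^2,\qquad|K_H(D^z\nu,D^{-z}\nu')|\le C\|\nu\|\,\|\nu'\|.\tag{A.3}$$

Next we use Lemma 2.3(i) for $f_{H+\gamma}$, and then the case $z=0$ of (A.2) with $H+\gamma$ in place of $H$. This gives
$$\int|(D^z\nu)^\circ|^2f^*\le C\int|(D^z\nu)^\circ|^2f_{H+\gamma}\le C\sum_j\int\frac{|\mathcal M_j\nu(H+\gamma+z+iy)|^2}{(1+|y|)^{1+2H}}\,dy.$$
The functions $u\mapsto e^{(\gamma+z)u}$ on $(-\infty,0]$, with $|z|\le\gamma/2$, extend to a bounded family of Schwartz functions. Since $\log|t|\le0$ on $\mathbb I$, it follows that
$$\mathcal M_j\nu(H+\gamma+z+iy)=\int\phi_z(y')\,\mathcal M_j\nu(H+iy+iy')\,dy',$$
where $\phi_z$ decays rapidly, uniformly in $z$. Minkowski's inequality and the bound $1+|y+y'|\le(1+|y|)(1+|y'|)$ now give
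$$\int|(D^z\nu)^\circ|^2f^*\le C\|\nu\|^2.$$
This is the second inequality in (3.1).

By (A), $|f-f_H|\le Cf^*$. The last bound, the Cauchy–Schwarz inequality and (A.3) therefore yield
$$|K(D^z\nu,D^{-z}\nu')|\le C\|\nu\|\,\|\nu'\|,\qquad|z|\le\gamma/2.$$
At $z=0$ this gives the first inequality in (3.1). By (A.3) and Lemma 2.3(i), the right side is at most $CK(\nu,\nu)^{1/2}K(\nu',\nu')^{1/2}$. The function $z\mapsto K(D^z\nu,D^{-z}\nu')$ is entire, so the Schwarz lemma gives (3.2) for sufficiently small $\kappa$. $\square$

*Proof of Lemma 4.1.* Choose a smooth $\zeta$ with integral zero, supported in $(0,1)$ and equal to $1$ on $[0.1,0.9]$. For $s\in\{0,\frac13,\frac23\}$, consider the intervals $I_i=r(i+s+[0.1,0.9])$, $i\in\mathbb Z$. A given point lies outside their union for at most one value of $s$. Hence, on the event in (4.1), there is an $s$ for which the two largest of the numbers $\max_{I_i\cap[0,\sigma]}Z$ differ by at most $\eta$.

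Fix $s$, apply Lemma 2.3(iii), and condition on $X'$. Up to a common additive term, these maxima have the form $cr^H(b_i+\xi_i)$ with fixed $b_i$. There are at most $2+1/r$ of them. Put
$$u_i=\max_{j\ne i}(b_j+\xi_j)-b_i,\qquad\eta'=\eta/(cr^H).$$
For every real $u$, the supremum of the standard normal density on $[u,\infty)$ is at most $\mathbb E[|\xi_i|;\,\xi_i>u]$. The variable $u_i$ is independent of $\xi_i$, and the events $\{\xi_i>u_i\}$ are disjoint. The probability of a gap of at most $\eta$ is therefore bounded by
$$\sum_i\mathbb P(u_i<\xi_i\le u_i+\eta')\le\eta'\sum_i\mathbb E\bigl[|\xi_i|;\,\xi_i>u_i\bigr]\le\eta'\,\mathbb E\max_i|\xi_i|\le C\eta'\sqrt{\log(2/r)}.$$
This proves (4.1). Letting $\eta\downarrow0$ shows that the maximizer is unique.

For (4.2), time reversal allows us to consider only the event $\{\tau\le\rho\}$. Let $t_j=2^{-j}\sigma$, $0\le j<n$, be all the points of this form in $[\sqrt{\rho\sigma},\sigma]$. Then $n\ge\frac12\log_2(\sigma/\rho)$. Put $V_j=t_j^{-H}(X_{t_j}-X_0)$.

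By (2.2), we have $\sup_{[0,\rho]}|X-X_0|\le(\rho\sigma)^{H/2}$ outside an event of probability at most $C(\rho/\sigma)^{H/2}$. When this bound holds and $\tau\le\rho$, every $V_j$ is at most $1+A$.

By Lemma 2.3(i), $\operatorname{Var}V_j\ge c$. The covariance matrix of $(V_j)$ has norm at most $C$. Indeed, by (3.1) it suffices to check this for fBm, where the entries are bounded by $C2^{-|i-j|\min(H,1-H)}$.

Thus $\sum_j(V_j-1-A)_+$ has mean at least $cn$, and it is a $C\sqrt n$-Lipschitz function of a standard Gaussian vector. By (B2), it vanishes with probability at most $e^{-cn}$. This proves (4.2). $\square$

## Appendix B. Selected classical results

**(B1) Suprema** (Dudley's bound and the Borell–TIS inequality; see [1]). Let $X$ be a centered continuous Gaussian process with $\mathbb E(X_t-X_u)^2\le C|t-u|^{2H}$. Its expected oscillation on an interval of length $s$ is at most $C's^H$. For $s\le1/2$, its modulus of continuity on $[0,1]$ at distance $s$ has mean at most $C's^H\sqrt{\log(1/s)}$. This modulus exceeds its mean by $vs^H$ with probability at most $e^{-v^2/(2C)}$.

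**(B2) Gaussian concentration** (see [1]). If $\xi$ is a standard Gaussian vector and $F$ is $b$-Lipschitz, then $\mathbb P(F(\xi)\le\mathbb EF(\xi)-v)\le e^{-v^2/(2b^2)}$ for $v\ge0$.

**(B3) Helffer–Sjöstrand representation** [13, 18]. Let $\mu$ be a probability measure on $\mathbb R^T$ with density proportional to $e^{-\Phi}$. Suppose that $\Phi$ is smooth and that its Hessian $\Phi''$ lies between two positive multiples of the identity. For every Lipschitz $G$ there is a vector field $v$, with components in the Sobolev space $H^1(\mu)$, such that
$$\mu\Bigl(\sum_t\nabla v_t\cdot\nabla v'_t+v'^\top\Phi''v\Bigr)=\mu(\nabla G\cdot v')$$
for all vector fields $v'$ with components in $H^1(\mu)$. Moreover, $\operatorname{Cov}_\mu(F,G)=\mu(\nabla F\cdot v)$ for every Lipschitz $F$.

**(B4) Maximal correlation** [16]. For two jointly Gaussian families, the largest correlation between their square-integrable functionals equals the largest correlation between their linear functionals.

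**(B5) Poisson approximation** (Le Cam's coupling). Consider independent random points, the $j$-th of which is present with probability $p_j$. Their point process can be coupled with a Poisson process of the same mean measure so that the two differ with probability at most $\sum_jp_j^2$.
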